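# Predicting the Cross-Validation Error of Every Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when the cross-validation error of every regression algorithm can be predicted from the training set alone. The noise has a known density with finite variance, positive on an interval. Nothing is assumed about the algorithm or the function to be learned. It is proven that consistent prediction is possible if and only if the characteristic function of the noise has no simple real zero. If the function to be learned has a known bound, then prediction is always possible. In both positive cases, every algorithm can also be made stable to the change of one example, at a vanishing cost in cross-validation error.

## 1 Introduction

This paper is concerned with predicting the result of a cross-validation test before the testing set is available. The setting is that of Turney (1994). A list of $n$ experiments is performed twice, with the same inputs. Each output is the value of an unknown function, plus noise. An algorithm is fitted to the first list of outputs and scored on the second.

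Turney bounded the expected score by the error on the training set plus the instability of the algorithm. For linear regression, he obtained an exact formula and a criterion for choosing a model. For other algorithms, he suggested estimating the instability by simulation from the assumed distribution of the noise. His analysis allows any function and any standardized noise. However, for a general algorithm it gives only an upper bound, which can be far from the score.

Let us ask for the score itself. Given the algorithm and the distribution of the noise, does some function of the training set predict the cross-validation error? The algorithm may be discontinuous, and one example may change all of its predictions. The usual methods exclude such algorithms, or evaluate a perturbed version of them.

Section 2 gives the answer, which depends on the zeros of the characteristic function of the noise. Every algorithm is predictable when there is no simple zero. When there is a simple zero, prediction fails even for a smooth algorithm that treats each example separately.

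Sections 3 and 4 prove the positive result. Section 3 examines a single experiment, and Section 4 reduces $n$ experiments to one.

Section 5 applies the theory to choosing among algorithms and to making them stable. Section 6 works through particular noise distributions. Section 7 discusses earlier work, and Section 8 describes the limitations. The main limitation is that the proof gives neither an efficient procedure nor a useful rate of convergence.

## 2 Cross-Validation Error

Let $f=(f_1,\dots,f_n)$ be the values of the unknown function at the $n$ inputs. The training outputs and the testing outputs are:

$$Y=f+Z\qquad\qquad Y'=f+Z' \tag{1}$$

The $2n$ entries of $Z$ and $Z'$ are independent, with a known density $g$ of mean 0 and variance 1. [1] A known noise level can be removed by rescaling. Let $z$ denote one sample from $g$.

Let us assume throughout that the noise has *no gaps*: some version of $g$ is positive on an open interval $I$ and zero elsewhere. The interval may be bounded or unbounded, and it contains 0. Every unimodal density qualifies, as does every density that is positive everywhere. No smoothness is needed.

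An *algorithm* is any Borel map $m$ from $\mathbb R^n$ to $\mathbb R^n$. Its training error and cross-validation error are:

$$e_t=m(Y)-Y\qquad\qquad e_c=m(Y)-Y' \tag{2}$$

We want a statistic $T(Y)$ that predicts the length $\|e_c\|$. [2] It may depend on $m$ and $g$, but not on $f$. If the entries of $f$ lie in a set $\Theta$, then the difficulty of the task is measured by:

$$R_n(\Theta)=\sup_m\ \inf_T\ \sup_{f\in\Theta^n}\ \frac1n E\big(T(Y)-\|e_c\|\big)^2 \tag{3}$$

The natural unit is $n$, since $E\|e_c\|^2\ge n$. The statistic $T=\|e_t\|$ shows that $R_n\le2$.

Let $\hat g(\omega)=E(e^{i\omega z})$. A real number $\omega$ is a *simple zero* if $\hat g(\omega)=0$ and $\hat g'(\omega)\ne0$. Here is the main result.

**Theorem 1:**

(a) If $\hat g$ has no simple zero, then $R_n(\mathbb R)\to0$.

(b) If $\omega$ is a simple zero, then $\liminf R_n(\mathbb R)\ge|\hat g'(\omega)|^2/10$.

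(c) In either case, $R_n([-B,B])\to0$ for every fixed $B$.

*Proof:* Parts (a) and (c) follow from Theorems 2, 3, and 6 below. Let us prove (b). Write $E(ze^{i\omega z})=\kappa e^{i\varphi}$, where $\kappa=|\hat g'(\omega)|\le1$. Consider the algorithm:

$$m_j(Y)=Y_j+\cos(\omega Y_j-\varphi) \tag{4}$$

Let $h$ be the uniform density on $[-A,A]$, where $A\ge n^2$ is a multiple of $\pi/|\omega|$. Draw the entries of $f$ independently from the density $h(x)(1+\cos\omega x)$, or else independently from $h(x)(1-\cos\omega x)$.

In the two cases, $E(e^{i\omega f_j})=\pm1/2$ and $E(e^{2i\omega f_j})=0$. Therefore:

$$E(e_{c,j}^2)=E\big(\cos(\omega Y_j-\varphi)+Z_j-Z_j'\big)^2=\tfrac52\pm\kappa \tag{5}$$

The distribution of $e_{c,j}$ does not depend on $A$. By the law of large numbers, $\|e_c\|/\sqrt n$ converges in mean square to $t_\pm=\sqrt{5/2\pm\kappa}$.

Since $\hat g(-\omega)=0$, the two densities of $Y_j$ differ at $s$ by:

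$$2\,\mathrm{Re}\int\big(h(s-t)-h(s)\big)e^{i\omega(s-t)}g(t)\,dt \tag{6}$$

This has $L^1$ norm at most $2E|z|/A$. Thus the two distributions of $Y$ are within $n/A$ in total variation. For every number $t$, the average of $(t-t_+)^2$ and $(t-t_-)^2$ is at least $(t_+-t_-)^2/4\ge\kappa^2/10$. Integrating over the common part of the two distributions gives (b). □

## 3 A Single Experiment

For normal noise, Stein's (1981) identity $E(z\Phi(x+z))=E(\Phi'(x+z))$ replaces the unobserved noise by something observable. We need only an approximate substitute.

Let us say that $\Theta$ has the *Stein property* if the following holds. For every $\varepsilon>0$, there are a step $\delta>0$ and finitely many bounded Borel functions $c_j$, indexed by integers, such that:

$$\Big|E\big(z\,\Phi(x+z)\big)-\sum_jE\big(c_j(x+z)\,\Phi(x+z+j\delta)\big)\Big|\le\varepsilon \tag{7}$$

for all $x\in\Theta$ and all Borel $\Phi$ with $|\Phi|\le1$. Put $k(t)=t\,g(t)$. Then (7) is equivalent to:

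$$\int\Big|k(s-x)-\sum_jc_j(s-j\delta)\,g(s-j\delta-x)\Big|\,ds\le\varepsilon \tag{8}$$

We may divide $\delta$ by any positive integer and reindex, so let us always take $[0,\delta)\subset I$.

**Theorem 2:** If $\hat g$ has no simple zero, then $\mathbb R$ has the Stein property.

*Proof:* It is enough to show that $k$ is in the closed span in $L^1$ of the translates of $g$. Translation is continuous in $L^1$, so the finitely many shifts can be made rational, and (8) follows with constant $c_j$. By the Hahn–Banach theorem, we must show that $g*\phi=0$ implies $k*\phi=0$ for bounded $\phi$.

This is the Beurling–Pollard argument (Pollard, 1953). Wiener's theorem says that, if $g*\phi=0$, then the distribution $\hat\phi$ is supported on the zero set $N$ of $\hat g$ (Rudin, 1991, Theorem 9.3). Choose a Schwartz function $\chi$ with $\chi(0)=1$ and with $\hat\chi$ supported in $[-1,1]$. Put $\phi_r(s)=\chi(rs)\phi(s)$. Then $\|\phi_r\|_2=O(r^{-1/2})$, and $\hat\phi_r$ is supported within distance $r$ of $N$.

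By hypothesis, $\hat k=-i\hat g'$ vanishes on $N$. It is 1-Lipschitz, because $E(z^2)=1$. By Plancherel's theorem:

$$\|k*\phi_r\|_2\le r\|\phi_r\|_2=O(\sqrt r) \tag{9}$$

As $r\to0$, $k*\phi_r$ converges pointwise to the continuous function $k*\phi$. Fatou's lemma gives $k*\phi=0$. □

**Theorem 3:** Every interval $[-B,B]$ has the Stein property.

*Proof:* Consider the functions $x\mapsto\int v(t)g(t-x)\,dt$, where $v$ is bounded with compact support. They are dense in $C[-B,B]$. Indeed, a signed measure $\mu$ on $[-B,B]$ that annihilates them has $\mu*g=0$. The entire function $\hat\mu$ then vanishes near 0, so $\mu=0$.

The map $x\mapsto k(\cdot-x)$ is continuous into $L^1$. By a partition of unity and the preceding paragraph, we can approximate $k(s-x)$ within $\varepsilon/2$ in $L^1(ds)$, uniformly in $x$, by a finite sum:

$$\sum_l\lambda_l(s)\int v_l(t)\,g(t-x)\,dt \tag{10}$$

Here all $\lambda_l$ and $v_l$ are bounded with compact support.

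Let us replace the integrals by Riemann sums. For $G\in L^1$, the function $\delta\sum_jG(s-j\delta)$ has period $\delta$ and mean $\int G$. Its mean absolute deviation over a period is at most $\sup_{|t|\le\delta}\|G-G(\cdot-t)\|_1$. This tends to 0 uniformly over the functions $G=v_l\,g(\cdot-x)$, which form a compact subset of $L^1$.

Thus (8) holds for small $\delta$, with $c_j(t)=\delta\sum_l\lambda_l(t+j\delta)v_l(t)$. Only finitely many of these functions are nonzero. □

Now suppose that the unknown value $x\in\Theta$ is random, and that we may be given a hint $U$ about it. Assume that $(x,U)$ takes finitely many values and is independent of $z$. Put $y=x+z$. Bayes' formula defines:

$$a_s(u)=P(U=u\mid y=s) \tag{11}$$

Where the density of $y$ is zero, let $a_s$ be any fixed distribution. Almost surely, $a_{x+t}(U)>0$ for all $t\in I$. When $t$ and $t+\delta$ are both in $I$, put:

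$$d(t)=1-\frac{\min\big(a_{x+t}(U),\,a_{x+t+\delta}(U)\big)}{\max\big(a_{x+t}(U),\,a_{x+t+\delta}(U)\big)} \tag{12}$$

Let $z_0$ be the point of $z+\delta\mathbb Z$ in $[0,\delta)$. Walk from $z_0$ to $z$ in steps of length $\delta$. Since the noise has no gaps, the walk stays in $I$. Define:

$$\Delta=\min\Big(1,\ \sum_{\text{steps }\{t,\,t+\delta\}}d(t)\Big) \tag{13}$$

Thus $\Delta$ is small when the probability of the *true* hint is insensitive to the noise. It says nothing about the other hints, or about outputs that are impossible for the true $x$. This is a difficulty, because (7) may involve such outputs. The next proof joins different hints together along the real line to overcome it.

**Theorem 4:** Suppose that (7) holds, and put $c=\sum_j\sup|c_j|$. Then:

$$E\big|E(z\mid y,U)-E(z\mid y)\big|\le2\varepsilon+4E\big((|z|+c)\Delta\big) \tag{14}$$

*Proof:* Take the sign of $E(z\mid y=s,U=u)-E(z\mid y=s)$, or zero where it is undefined. Subtract its mean under $a_s$, and call the result $\phi(u,s)$. The left side of (14) equals $E(z\,\phi(U,y))$. Also $|\phi|\le2$, and for every $s$:

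$$\sum_ua_s(u)\phi(u,s)=0 \tag{15}$$

On each coset of $\delta\mathbb Z$, construct a two-sided Markov chain $(V_s)$ in which $V_s$ has distribution $a_s$. Couple neighbors maximally:

$$P(V_s=V_{s+\delta}=u)=\min\big(a_s(u),a_{s+\delta}(u)\big) \tag{16}$$

Couple the remaining masses independently, so that all probabilities are Borel in $s$. Let $Q_{s,u}$ be the distribution of the whole chain, given $V_s=u$.

Conditioning on events $A$ and $A'$ gives two distributions at total variation distance $1-P(A\cap A')/\max(P(A),P(A'))$. By (16), the distance between $Q_{x+t,U}$ and $Q_{x+t+\delta,U}$ is $d(t)$. Therefore $Q_{x+z_0,U}$ and $Q_{y,U}$ are within $\Delta$.

For real $s$, let $s_0$ be the point of $s+\delta\mathbb Z$ in $[x,x+\delta)$. Using brackets for expectation over the chain, define:

$$\Phi_{x,U}(s)=Q_{s_0,U}\big[\phi(V_s,s)\big]\qquad\quad\Psi_j=Q_{y,U}\big[\phi(V_{y+j\delta},\,y+j\delta)\big] \tag{17}$$

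If $s=y+j\delta$, then $s_0=x+z_0$. Thus, for every $j$:

$$|\Phi_{x,U}(y+j\delta)-\Psi_j|\le4\Delta \tag{18}$$

Note that $\Psi_0=\phi(U,y)$. Given $y$, the hint has distribution $a_y$, so the average of $Q_{y,U}$ is the unconditioned chain. By (15), $E(\Psi_j\mid y)=0$.

The function $\Phi_{x,U}$ depends only on $(x,U)$, which is independent of $z$. Thus we may apply (7) to $\Phi_{x,U}/2$, given $(x,U)$. Using (18) on both sides:

$$\Big|E\big(z\,\phi(U,y)\big)-\sum_jE\big(c_j(y)\Psi_j\big)\Big|\le2\varepsilon+4E\big((|z|+c)\Delta\big) \tag{19}$$

Every term in the sum is zero. □

## 4 Many Experiments

Let us return to $n$ experiments. A *prior* is a distribution for $f$ with finite support in $\Theta^n$. The entries of $f$ may depend on each other in any way. Priors are only a tool, and they will be removed in Theorem 6.

The next theorem says that, once $Y$ is known, the noise in one experiment is of little use for estimating the noise in another.

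**Theorem 5:** Suppose that $\Theta$ has the Stein property. Let $\psi$ be a Borel function with finitely many values. Then, uniformly over priors:

$$\frac1{n^2}\sum_{i,j}E\Big(E(Z_i\mid Y,\psi(Z_j))-E(Z_i\mid Y)\Big)^2\to0 \tag{20}$$

*Proof:* Take any sequence of priors, one for each $n$. The terms with $i=j$ contribute at most $1/n$. Renumber the experiments by an independent, uniformly random permutation, which is included in all conditioning. It is then enough to treat $i=n$ and $j=1$.

Fix $\varepsilon$, and take $\delta$ and $c_j$ from (7). Let $b_1,\dots,b_n$ be new, independent fair bits. Put $\bar Y_j=Y_j-\delta b_j$ and $\bar Z_j=Z_j-\delta b_j$. Given $f$ and $\bar Y$, the bits are independent, with means:

$$\theta_j=\frac{g(\bar Z_j+\delta)}{g(\bar Z_j)+g(\bar Z_j+\delta)} \tag{21}$$

Let $b_j'$ be conditionally independent copies of these bits. Put $W_j=(\psi(\bar Z_j),\psi(\bar Z_j+\delta))$. For $1\le K<n$, define a hint and a background:

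$$U=(W_j,b_j,b_j')_{j\le K}\qquad\quad\mathcal B=(\bar Y_1,\dots,\bar Y_{n-1},\,b_{K+1},\dots,b_{n-1}) \tag{22}$$

The triple $(\mathcal B,U,f_n)$ is independent of $(Z_n,b_n,b_n')$. Given $\mathcal B$, we are in the situation of Theorem 4, with $x=f_n$ and $z=Z_n$. Let $a_s$, $d(t)$, and $\Delta$ refer to this conditional problem.

The probability of the observed hint, given $\bar Y$ and $b_{K+1},\dots,b_n$, is $a_{\bar Y_n+\delta b_n}(U)$. Apply Lemma 1, which follows this proof, with $H=\bar Y$. We can choose $K=K(n)$ so that:

$$E\Big(1\{b_n\ne b_n'\}\,\big|\log a_{\bar Y_n+\delta}(U)-\log a_{\bar Y_n}(U)\big|\Big)\to0 \tag{23}$$

The absolute difference of logarithms is at least $d(\bar Z_n)$. Integrating over $\bar Z_n$, $b_n$, and $b_n'$, we get:

$$\int_{I\cap(I-\delta)}\frac{g(t)\,g(t+\delta)}{g(t)+g(t+\delta)}\,E(d(t))\,dt\to0 \tag{24}$$

The weight is positive and does not depend on $n$. Therefore the function $E(d(t))$, which lies in $[0,1]$, tends to zero in measure on bounded subsets of $I\cap(I-\delta)$.

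For fixed $A$, the walk in (13) has a bounded number of steps when $|Z_n|\le A$. Each step is located at $Z_n$ plus a bounded multiple of $\delta$. By dominated convergence, $\limsup E(\Delta)\le P(|z|>A)$. Hence $E(\Delta)\to0$, and also $E(|Z_n|\Delta)\le\sqrt{E(\Delta)}\to0$. Theorem 4 gives:

$$\limsup E\big|E(Z_n\mid\mathcal B,U,Y_n)-E(Z_n\mid\mathcal B,Y_n)\big|\le2\varepsilon \tag{25}$$

Write $b=(b_1,\dots,b_{n-1})$. We have the inclusions:

$$\sigma(\mathcal B,Y_n)\subset\sigma(Y,b)\subset\sigma(Y,b,\psi(Z_1))\subset\sigma(\mathcal B,U,Y_n) \tag{26}$$

Conditional expectation is a contraction in $L^1$. Thus (25) remains true when the largest of these fields is replaced by either of the middle ones. In the middle ones, $b$ may be dropped, since it is independent of $(f,Z)$. Therefore:

$$\limsup E\big|E(Z_n\mid Y,\psi(Z_1))-E(Z_n\mid Y)\big|\le4\varepsilon \tag{27}$$

Since $\varepsilon$ is arbitrary, the limit is zero. The squares of conditional expectations of $Z_n$ are uniformly integrable, because $Z_n$ has a fixed distribution with finite variance. Thus the convergence also holds in mean square. □

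**Lemma 1:** Let $H$ and $(\theta_j,W_j)_{j\le n}$ have any joint distribution, where $0\le\theta_j\le1$ and $W_j$ lies in a set of size $q$. Given these variables, let $b_j,b_j'$ be independent bits with mean $\theta_j$. Renumber the indices by an independent, uniformly random permutation, and include it in $H$.

Put $U_K=(W_j,b_j,b_j')_{j\le K}$. Let $\Lambda_K$ be the logarithm of the conditional probability of the observed $U_K$, given $H,b_{K+1},\dots,b_n$. Let $\tau_j$ be the operation of exchanging $b_j$ and $b_j'$. For every $\eta>0$ and all $n\ge n_0(\eta,q)$, there is a $K$ with $1\le K<n$ and:

$$\|\tau_n\Lambda_K-\Lambda_K\|_2\le\eta \tag{28}$$

*Proof:* Let $p_K^-$ be the conditional mean of $b_n$, given $H,b_{K+1},\dots,b_{n-1}$. Let $p_K^+$ be its conditional mean when $U_K$ is also given. Write $L(p)=\log(p/(1-p))$. By Bayes' formula:

$$D_K:=\tau_n\Lambda_K-\Lambda_K=(b_n'-b_n)\big(L(p_K^+)-L(p_K^-)\big) \tag{29}$$

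This is read as zero when $b_n=b_n'$.

Under either conditioning, with $p=p_K^\pm$, the probability that $b_n\ne b_n'$ is at most $2p(1-p)$, by concavity. Thus:

$$P\big(b_n\ne b_n',\ |L(p_K^\pm)|>t\big)\le2e^{-t} \tag{30}$$

The function $L$ is uniformly continuous where $|L|\le t$. Therefore there is a $\gamma>0$, depending only on $\eta$, such that:

$$\|p_K^+-p_{K'}^+\|_2^2+\|p_K^--p_{K'}^-\|_2^2\le\gamma\quad\Longrightarrow\quad\|D_K-D_{K'}\|_2\le\eta/2 \tag{31}$$

Since $U_K$ has at most $(4q)^K$ values, $P(\Lambda_K<-K\log(4q)-t)\le e^{-t}$. Hence $\|\Lambda_K\|_2\le\ell(K)$, where $\ell(K)=K\log(4q)+2$.

Put $K_0=1$ and $K_{r+1}=K_r+\lceil(4\ell(K_r)/\eta)^2\rceil$. Let $J=\lceil2/\gamma\rceil$, and suppose that $n>K_J$. As $K$ increases, $p_K^+$ is a martingale and $p_K^-$ is a reversed martingale. For each, the mean squared increments sum to at most 1. Thus some consecutive pair $K=K_r$, $K'=K_{r+1}$, with $r<J$, satisfies the hypothesis of (31).

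Let $S=\{K+1,\dots,K'\}\cup\{n\}$. The $\tau_j$ are commuting involutions that preserve probability. Therefore the following are mutually orthogonal projections in $L^2$:

$$\Pi_j=\frac{1-\tau_j}{2}\prod_{i\in S,\ i\ne j}\frac{1+\tau_i}{2}\qquad\quad j\in S \tag{32}$$

Because of the random renumbering, $\|\Pi_j\Lambda_K\|_2$ is the same for all $j\in S$. By Bessel's inequality, it is at most $\ell(K)/\sqrt{K'-K}\le\eta/4$.

Let $\Gamma=\prod_{K<i\le K'}(1+\tau_i)/2$. Then $\Gamma D_K=-2\Pi_n\Lambda_K$. For $K<i\le K'$, the variable $p_{K'}^-$ involves neither $b_i$ nor $b_i'$, and $p_{K'}^+$ is symmetric in them. Hence $\Gamma D_{K'}=D_{K'}$. Finally:

$$\|D_{K'}\|_2\le\|\Gamma D_K\|_2+\|D_{K'}-D_K\|_2\le\eta \tag{33}$$

Thus $K'$ satisfies (28). □

To remove the prior, let us use the minimax theorem in the following form (Fan, 1953). Consider a family of real, convex, lower semicontinuous functions on a compact convex set. If every finite convex combination has minimum at most $r$, then there is one point at which all of the functions are at most $r$.

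Our set will consist of the functions of $Y$ that are bounded by a given constant. It is weakly compact in $L^2$ of a Gaussian measure on $\mathbb R^n$. Our expected squared errors are convex on this set, and they are norm continuous because $Y$ has a density. Thus they are weakly lower semicontinuous.

**Theorem 6:** If $\Theta$ has the Stein property, then $R_n(\Theta)\to0$.

*Proof:* All $o(n)$ terms here are uniform over algorithms and priors. Fix an algorithm. Let $u=e_t/\|e_t\|$, or a fixed unit vector if $e_t=0$. Put:

$$\alpha=u^{\mathrm T}(Z-Z')\qquad\qquad\beta=\|Z-Z'\|^2 \tag{34}$$

Then $\alpha^2\le\beta$, and $E|\beta-2n|=o(n)$ by the law of large numbers.

Fix a prior, and apply a function $\psi$ with finitely many values to each entry of $Z$. Since $u$ is a function of $Y$:

$$\operatorname{var}(u^{\mathrm T}Z\mid Y)=u^{\mathrm T}\operatorname{cov}(Z,\psi(Z)\mid Y)\,u+\operatorname{cov}\big(u^{\mathrm T}Z,\ u^{\mathrm T}(Z-\psi(Z))\mid Y\big) \tag{35}$$

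The mean square of the $(i,j)$ entry of the covariance matrix is at most $\sup\psi^2$ times the $(i,j)$ term of the sum in (20). Thus the expected Frobenius norm of the matrix is $o(n)$. The last term in (35) has expectation at most $n\|z-\psi(z)\|_2$, and we can make $\|z-\psi(z)\|_2$ arbitrarily small. Therefore:

$$E\big(\operatorname{var}(\alpha\mid Y)\big)=1+E\big(\operatorname{var}(u^{\mathrm T}Z\mid Y)\big)=o(n) \tag{36}$$

Clip $E(\alpha\mid Y)$ to $[-\sqrt{2n},\sqrt{2n}]$. This adds at most $|\beta-2n|^{1/2}$ to its distance from $\alpha$. Thus each prior has a bounded estimate of $\alpha$ with mean squared error $o(n)$. By the minimax theorem, a single statistic $\hat\alpha(Y)$, with $\hat\alpha^2\le2n$, satisfies:

$$\sup_{f\in\Theta^n}E(\hat\alpha-\alpha)^2=o(n) \tag{37}$$

Define the prediction by:

$$T=\sqrt{\|e_t\|^2+2\hat\alpha\|e_t\|+2n} \tag{38}$$

This is the length of the plane vector $(\|e_t\|+\hat\alpha,\ \sqrt{2n-\hat\alpha^2})$. Since $e_c=e_t+Z-Z'$, the number $\|e_c\|$ is the length of $(\|e_t\|+\alpha,\ \sqrt{\beta-\alpha^2})$. By the triangle inequality:

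$$(T-\|e_c\|)^2\le(\hat\alpha-\alpha)^2+|\hat\alpha^2-\alpha^2|+|\beta-2n| \tag{39}$$

By (37) and the Cauchy–Schwarz inequality, the expectation is $o(n)$, uniformly in $f$. □

This completes the proof of Theorem 1.

## 5 Application

Suppose that we must choose among $M$ algorithms, and that $\Theta$ has the Stein property. Let us choose the one with the smallest value of (38). Its cross-validation error exceeds the smallest of the $M$ errors by at most twice the largest prediction error. For fixed $M$, uniformly over the algorithms and $f$:

$$E\|e_c^{\text{chosen}}\|\le E\Big(\min_{l\le M}\|e_c^{(l)}\|\Big)+o(\sqrt n) \tag{40}$$

Thus we do almost as well as someone who chooses after seeing the testing set.

The theory also bears on stability. Turney (1994) measures instability by replacing all of the training outputs. Let us replace just one. Let $Y^{(j)}$ be $Y$ with $Y_j$ replaced by $Y_j'$, and define:

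$$C(m,f)=\frac1nE\|e_c\|^2\qquad\quad S(m,f)=\frac1{n^2}\sum_jE\|m(Y^{(j)})-m(Y)\|^2 \tag{41}$$

Here $S$ is the mean squared change in a typical prediction, when a typical example is measured again. It can be large for a given algorithm. The next theorem shows that this kind of instability is never needed.

**Theorem 7:** Suppose that $\Theta$ has the Stein property. There is a sequence $\varepsilon_n\to0$ such that, for every algorithm $m$, some algorithm $\tilde m$ satisfies:

$$C(\tilde m,f)\le C(m,f)+\varepsilon_n\qquad S(\tilde m,f)\le\varepsilon_n\qquad\text{for all }f\in\Theta^n \tag{42}$$

*Proof:* For a prior $\pi$, write $C(m,\pi)$ and $S(m,\pi)$ for the averages over $f$. Let $m^\pi$ be $Y$ minus $E(Z\mid Y)$, with the entries of the latter clipped to $[-M,M]$. Without clipping, this algorithm would minimize $C(\cdot,\pi)$. By Jensen's inequality, clipping costs at most $r=E(\max(|z|-M,0)^2)$.

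Let us first show that $S(m^\pi,\pi)\to0$ uniformly in $\pi$, for fixed $M$. For any variable $H$:

$$E\big|E(Z_i\mid Y,H)-E(Z_i\mid Y)\big|=\sup_{|\phi|\le1}E\big((Z_i-E(Z_i\mid Y))\,\phi(Y,H)\big) \tag{43}$$

Fix $\eta>0$. By continuity of translation in $L^1$, there is a $\psi$ with finitely many values such that $Z_j'-Z_j$ and $Z_j'-\psi(Z_j)$ can be coupled, given $(f,Z)$, to agree with overall probability at least $1-\eta$. These two choices of $H$ give values of (43) within $2\sqrt\eta$. The first choice amounts to revealing $Y_j'$. The second reveals no more than $\psi(Z_j)$.

By Theorem 5 and uniform integrability, $E(Z_i\mid Y,Y_j')-E(Z_i\mid Y)$ tends to zero in mean square, on average over $i$ and $j$. For $i\ne j$, the first of these conditional expectations is symmetric in $Y_j$ and $Y_j'$. Hence the same convergence holds for $m_i^\pi(Y^{(j)})-m_i^\pi(Y)$. The terms with $i=j$ contribute $O(1/n)$. This proves the claim.

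Now apply the minimax theorem to the algorithms with $|\tilde m_i(Y)-Y_i|\le M$. All of them have $C\le(M+2)^2$. Use the functions $S(\tilde m,f)$, together with the functions $C(\tilde m,f)-C(m,f)$ for which $C(m,f)$ is finite. A convex combination involves a prior $\pi_1$ for the error and a prior $\pi_2$ for the instability.

Take $0<\gamma\le1/2$ and $\pi=(1-\gamma)\pi_1+\gamma\pi_2$. Then $S(m^\pi,\pi_2)\le S(m^\pi,\pi)/\gamma$. Also:

$$(1-\gamma)C(m^\pi,\pi_1)\le C(m^{\pi_1},\pi)+r\le(1-\gamma)\big(C(m,\pi_1)+r\big)+\gamma(M+2)^2+r \tag{44}$$

Choose $M$ large, then $\gamma$ small, then $n$ large. The convex combination at $m^\pi$ is then below any prescribed positive number, uniformly in $m$, $\pi_1$, and $\pi_2$. □

## 6 An Example

Suppose that the noise is a mixture of two normal distributions with equal variances and different means, with weights $p$ and $1-p$. Before standardization, its characteristic function has the form:

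$$e^{-\omega^2/2}\big(pe^{ia\omega}+(1-p)e^{-ia\omega}\big) \tag{45}$$

If $p\ne1/2$, there are no zeros, and every algorithm is predictable. If $p=1/2$, there are simple zeros, and the algorithm (4) is not predictable. This holds however close the two means may be. Table 1 gives further cases.

| Noise | Real zeros of $\hat g$ | Every algorithm predictable, $f$ arbitrary | Every algorithm predictable, $f$ bounded |
|---|---|---|---|
| Normal, Laplace, logistic | none | yes | yes |
| Gamma, Student's $t$ with finite variance | none | yes | yes |
| Symmetric triangular | double | yes | yes |
| Uniform, Epanechnikov | simple | no | yes |
| Mixture (45) with $p=1/2$ | simple | no | yes |

Table 1. Consequences of Theorem 1.

The assumption of no gaps cannot be dropped from Theorem 1(a). Let the noise, before standardization, be $w+v$. Here $w$ is uniform on $\{0,1,3\}$, and $v$ is independent, with density proportional to $e^{-t}$ on $[0,1)$. Neither term has a characteristic function with a real zero.

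At each point of $\{1,\dots,n^2\}^n$, independently place a Poisson number of candidates with mean $3^{-n}$. Choose $f$ uniformly among the candidates. Given $Y$, it is uniform among those for which $\lfloor Y\rfloor-f\in\{0,1,3\}^n$.

Seen from a candidate away from the boundary, the number of compatible rivals is Poisson with mean 1. Their noise patterns are uniform on $\{0,1,3\}^n$. With probability $1/e-o(1)$, there is exactly one rival, at squared distance at least $n$. By averaging, some fixed collection of candidates gives at least this probability.

Let the algorithm return the first compatible candidate. On the event above, it is right with conditional probability $1/2$, given $Y$. The two outcomes give values of $\|e_c\|^2/n$ that are bounded, and that concentrate around numbers at least 1 apart. Thus $R_n(\mathbb R)$ does not tend to zero.

## 7 Related Work

Turney's (1994) criterion for linear regression is an instance of the covariance penalties reviewed by Efron (2004). Stein (1981) gave an unbiased estimate of error for normal noise and weakly differentiable algorithms. Bellec and Zhang (2021) calculated its mean squared error in terms of the Jacobian of the algorithm.

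Stein's identity was extended to infinitely divisible noise by Averkamp and Houdré (2006). Raphan and Simoncelli (2011) give a Fourier form for general additive noise. Property (7) is an approximate version of these identities. An identity controls bias, but it does not control the variance of the resulting estimate for an arbitrary algorithm. Oliveira *et al.* (2021) do allow an arbitrary algorithm, with normal noise. Their estimate is unbiased for the error at an increased noise level.

Gastpar *et al.* (2024) ask which algorithms have errors that can be estimated from the training set, when examples are drawn from an unknown distribution. They show that stability is sufficient, give impossibility results, and relate the question to a conditional variance such as (36). Feldman *et al.* (2026) give further positive and negative results, and discuss the use of the minimax theorem. The construction with one rival in Section 6 uses the same idea as their lower bounds. The contribution here is an explicit condition on the noise that settles the question for all algorithms at once, in Turney's setting.

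Theorem 5 is related to the pinning lemma (Montanari, 2008; Coja-Oghlan *et al.*, 2018) and to the work of Barbier and Panchenko (2022). Those results obtain weak posterior correlations after side information has been added. We cannot add any, since the statistician sees only $Y$. The proof of Theorem 1(b) shows that this difference matters.

The choice of $K$ in Lemma 1 is a standard energy increment argument. Its last step uses the principle that a function with small variance cannot have a large, stable gradient (Chatterjee, 2014). The chain in Theorem 4 is a form of functional representation (see Li and El Gamal, 2018), arranged so that neighboring outputs usually receive the same hint.

Soloff *et al.* (2024) show that bagging makes any bounded algorithm stable, but it need not preserve the error. Chakraborty *et al.* (2026) study the minimax cost of stability in particular estimation problems. Their definitions apply to every data set, while (41) is an average over the noise. With this weaker definition, Theorem 7 preserves the error of an arbitrary algorithm at every $f$.

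## 8 Future Work

The statistic $\hat\alpha$ comes from the minimax theorem. It may depend on the behavior of the algorithm on all possible data. It would be useful to know when it can be computed efficiently.

The proof gives no useful rate. No rate can hold uniformly over the densities in Theorem 1(a), since (45) approaches the impossible case in total variation as $p\to1/2$. Rates for particular densities remain to be found.

Noise with gaps needs a different criterion, as Section 6 shows. Finally, the training and testing inputs are identical here, and the results do not cover new inputs.

## 9 Conclusion

This paper presents three results for known noise without gaps. First, when nothing is assumed about the function to be learned, every algorithm has a predictable cross-validation error exactly when the characteristic function of the noise has no simple real zero. Second, a known bound on the function removes this condition. Third, in both positive cases, every algorithm can be matched, up to a vanishing error, by one that is stable to the change of a single example.

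## Notes

1. Knowing only the variance is not enough, even for bounded $f$. Let $x$ and $z$ be independent, with two different standardized densities of compact support. Exchanging their roles as signal and noise does not change the distribution of $y=x+z$. Put $h(y)=E(z-x\mid y)$. This is not zero, for otherwise the two entire characteristic functions would have equal logarithmic derivatives. The mean squared testing errors of $y+h(y)$ in the two cases differ by $2E(h(y)^2)$.

2. The target is the error that actually occurs. Its expectation over training sets cannot always be estimated. If $m$ returns $Y$ when $Y_1>0$, and otherwise adds 1 to every entry, then $E\|e_c\|^2/n=2+P(Y_1\le0)$. This depends on $f_1$, which is measured only once.
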